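# Minimax testing for the proximal dose-response function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the smallest detectable departure of a causal dose-response curve from a constant, polynomial or other linear model when unmeasured confounding is adjusted through proxies. The observed moments are $s$-Hölder in the dose and both bridge functions are bounded. The curve can then be estimated at the regression rate $n^{-s/(2s+1)}$, whatever the quality of the proxies. Testing behaves differently. Without further conditions it is as hard as estimation, up to a logarithm, even for a binary confounder with binary proxies. If ridge regularization at level $t$ biases the curve by $O(t^{1+\kappa})$, the minimax separation exponent is
$$\inf_{j\ge1}\frac{2s(1+\kappa)}{(4s+2-1/j)(1+\kappa/j)},$$
which has infinitely many phases. Under source conditions of order $\beta\le 1/2$ on both bridges, the classical testing rate $n^{-2s/(4s+1)}$ is attainable if and only if $\beta\ge1/(8s+1)$. For $k$-level proxies we obtain the exponent at every proxy strength. It is attained by a determinant test that remains valid for arbitrarily weak proxies. All lower bounds hold within latent-variable models satisfying positivity and completeness.

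## 1 Introduction

The first question about a continuous treatment is usually whether it has any effect, and the second is whether a simple model describes that effect. Both are hypotheses about the curve $\theta(a)=\mathbb E\{Y(a)\}$. In nonparametric regression, such hypotheses can be tested more precisely than the curve can be estimated. An $s$-smooth curve is estimated at the $L_2$ rate $n^{-s/(2s+1)}$, while departures of size $n^{-2s/(4s+1)}$ are detectable (Ingster, 1993). Doss et al. (2024) carried the integrated-square test of Härdle and Mammen (1993) over to causal curves with measured confounders.

When confounders are unmeasured, two proxies can identify $\theta$ through bridge functions that solve ill-posed integral equations (Miao et al., 2018; Cui et al., 2024). Estimators for continuous treatments are given by Mastouri et al. (2021), Wu et al. (2024) and Bozkurt et al. (2026). For scalar functionals, Bennett et al. (2023) and Graham and Rotnitzky (2026) study how source conditions enable inference. Wang et al. (2026) consider weak proxies with a binary treatment.

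The closest work is Ham, Wu and Cui (2026). They smooth a doubly robust pseudo-outcome with bandwidth $h_n$ and obtain a test of a parametric null. It has nontrivial power in fixed directions at distance $(n\sqrt{h_n})^{-1/2}$, which is Ingster's rate when $h_n=n^{-2/(4s+1)}$. Their theorem assumes that the fitted bridges converge at rate $o_p(\sqrt{h_n})$ and that the product bias is smaller than the departure. These conditions absorb the whole difficulty of the inverse problem. They leave open when any test can attain this rate uniformly, and what the rate is otherwise.

Binary proxies show why the question is delicate. In that case $\theta=\bar y-\alpha\zeta/\Lambda$, where the four quantities are smooth conditional moments and $\Lambda$ is the covariance of the proxies. Bounded bridges force $|\alpha|,|\zeta|\le C|\Lambda|$. The ratio is then Lipschitz, which is all that estimation needs. The gain in testing comes from averaging nearly unbiased statistics over many short dose intervals, and it is lost near $\Lambda=0$.

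This paper makes four contributions. First, we find the minimax separation exponent for continuous proxies as a function of the regularization bias (Theorem 1). Second, we find the exact source condition under which Ingster's rate survives (Theorem 2). Third, we find the exponent for $k$-level proxies at every strength, and show that the identifying assumptions alone allow at most a logarithmic gain over estimation (Theorem 3). Fourth, we show that the stronger null of a dose-free outcome bridge escapes this loss (Proposition 3). None of our tests assumes a convergence rate for a bridge estimator.

Breunig and Chen (2024) derive minimax tests for the entire solution of an instrumental-variable equation. Our null restricts only one functional of the solution at each dose, so it is nonlinear in the observed moments. Testing is known to be nearly as hard as estimation for shape constraints (Juditsky and Nemirovski, 2002) and for some imprecise nulls (Kania et al., 2025).

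Several of our tools are borrowed. Moment matching by duality follows Lepski et al. (1999) and Cai and Low (2011), and the rates $\rho_j$ below are those of Lepski et al. for $L_{2j}$ norms. Truncated multilinear expansions go back to Kerkyacharian and Picard (1996) and Robins et al. (2008). Clearing denominators and estimating the resulting polynomial without bias is in the spirit of Anderson and Rubin (1949) and Sturma et al. (2022).

Section 2 describes the model, Section 3 constructs the estimators, and Section 4 gives the tests and main theorems. Proofs are in the supplementary material.

## 2 Model setup and the testing problem

### 2.1 Setup

We observe $n$ independent copies of $O=(Y,A,Z,W,X)$. The dose $A\in[0,1]$ has density $f_A$, $X$ contains covariates, and $Z$ and $W$ are the treatment and outcome proxies. The confounder $U$ is unobserved.

Fix $s>0$, a sufficiently large constant $B$, and known feature maps $\phi(w,x)$ and $\psi(z,x)$ with values in $\mathbb R^k$. Here $2\le k\le\infty$ and $\mathbb R^\infty=\ell_2$. The features are bounded in norm, their coordinates are numbered from $0$, and coordinate $0$ equals one. Constants $c,C$ never depend on $n$, the law, or the strength $\lambda$ introduced below. Statements hold for large $n$ and almost every $a$.

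**Assumption A.**

- (A1) $Y=Y(A)$ and $|Y|\le1$.
- (A2) $Y\perp Z\mid(U,X,A)$, $W\perp(Z,A)\mid(U,X)$, $Y(a)\perp A\mid(U,X)$, and $f(a\mid U,X)\ge1/B$.
- (A3) Given $(A,X)$, each of $W$ and $Z$ is complete for $U$.

**Assumption B.** There are measurable $\mathbf h,\mathbf q:[0,1]\to\mathbb R^k$, of norm at most $B$, such that $h=\phi^\top\mathbf h(a)$ and $q=f_A(a)\psi^\top\mathbf q(a)$ satisfy

- (B1) $\mathbb E\{Y-h(W,A,X)\mid Z,A,X\}=0$;
- (B2) $\mathbb E\{q(Z,a,X)\mid W,A=a,X\}=f_A(a)/f(a\mid W,X)$.

These are the identifying assumptions of Ham, Wu and Cui (2026), with bounded outcome and bridges. They imply $\theta(a)=\mathbb E\{h(W,a,X)\}$. For $k$-level proxies without covariates, the feature representation is no restriction. The case $k=\infty$ covers continuous proxies and covariates, with bridges in reproducing kernel Hilbert spaces. As in that paper, the bridges need not be smooth in the dose.

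### 2.2 Population moments

Define
$$G(a)=f_A(a)\mathbb E(\psi\phi^\top\mid A=a),\qquad r(a)=f_A(a)\mathbb E(\psi Y\mid A=a),\qquad \pi=\mathbb E\phi .$$
Multiplying (B1) by $\psi$ and (B2) by $\phi$, and conditioning on $A=a$, gives
$$G\mathbf h=r,\qquad G^\top\mathbf q=\pi,\qquad\theta=\pi^\top\mathbf h=\mathbf q^\top r.\tag{1}$$

**Assumption C.** The map $V=(G,r)$, with the Hilbert–Schmidt norm on its values, has $s$-Hölder norm at most $B$.

Let $\mathcal P$ be the class of laws satisfying Assumptions A–C. The ridge-regularized curve is $\theta_t=\pi^\top(G^\top G+t^2I)^{-1}G^\top r$. We consider two ways to limit ill-posedness.

**Assumption D.**

- (D1) For some $\kappa\in[0,1]$, $|\theta_t(a)-\theta(a)|\le B^2t^{1+\kappa}$ for all $t>0$.
- (D2) For some $\beta\in[0,1/2]$, $\mathbf h=(G^\top G)^{\beta/2}v$ and $\mathbf q=(GG^\top)^{\beta/2}v'$, with $\|v(a)\|,\|v'(a)\|\le B$.

Write $\mathcal P_\kappa$ and $\mathcal P^{\rm src}_\beta$ for the subclasses satisfying (D1) and (D2), respectively. Condition (D2) is the usual source condition. By (1),
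$$\theta-\theta_t=t^2\pi^\top(G^\top G+t^2I)^{-1}\mathbf h=t^2\mathbf q^\top G(G^\top G+t^2I)^{-1}\mathbf h.\tag{2}$$
Since $t^2x^{1+2\beta}/(x^2+t^2)\le t^{1+2\beta}$, we have $\mathcal P_0=\mathcal P$ and $\mathcal P^{\rm src}_\beta\subset\mathcal P_{2\beta}$.

### 2.3 Separation rates

Let $\mathcal M$ be a fixed finite-dimensional linear space of bounded functions, such as the polynomials of a given degree. The null is $\theta\in\mathcal M$. For finite $k$, the proxy strength $\sigma(a)$ is the smallest singular value of $G(a)$. For $k=\infty$, set $\sigma=0$. Define
$$d_\lambda^2=\inf_{m\in\mathcal M}\int_0^1\{\theta(a)-m(a)\}^2\,1\{\sigma(a)\ge\lambda\}\,da .$$
Thus $d_0$ is the ordinary $L_2$ distance to the null, and $d_\lambda$ counts only doses where the proxies have strength at least $\lambda$.

Fix $\alpha_0\in(0,1/2)$. For a class $\mathcal Q$, let $\rho^*(\mathcal Q,\lambda)$ be the infimum of those $\rho$ for which some test has both error probabilities at most $\alpha_0$, uniformly over null laws in $\mathcal Q$ and over laws in $\mathcal Q$ with $d_\lambda\ge\rho$. Write $\rho^*(\mathcal Q)=\rho^*(\mathcal Q,0)$. Put
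$$D_j=4js+2j-1,\qquad \rho_j=n^{-2js/D_j},\qquad\varepsilon=n^{-s/(2s+1)},\qquad R_L(\lambda)=\max_{1\le j\le L}\frac{\rho_j^{\,j}}{\lambda^{j-1}}.$$
The sequence $\rho_j$ increases from Ingster's rate $\rho_1$ to the estimation rate $\varepsilon$.

Our upper bounds hold for all features. The lower bounds use one of the following conditions.

**Assumption E.**

- (E1) The proxies lie on the circle and $\phi=\psi=(1,b_1e_1,b_2e_2,\dots)$. Here $e_1,e_2,\dots$ is the nonconstant trigonometric basis ordered by frequency, $b_i>0$, and $\sum b_i^2<\infty$.
- (E2) $k<\infty$, and for some $x_0$ each of $\phi(\cdot,x_0)$ and $\psi(\cdot,x_0)$ has linearly independent coordinates.

Condition (E1) includes periodic Sobolev and Gaussian kernels. Condition (E2) includes $k$-level proxies.

## 3 Estimation

### 3.1 Pilot estimator

Split the sample into $2L+1$ folds of nearly equal size, with $L$ fixed. Let $P_{n,0},\dots,P_{n,2L}$ be their empirical measures. Let $H_l$ be the kernel of the $L_2$ projection onto piecewise polynomials of degree less than $s$ on $2^l$ equal intervals. Then
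$$|H_l(a,a')|\le C2^l1\{|a-a'|\le2^{-l}\},\qquad\sup_a\|H_lV(a)-V(a)\|\le C2^{-ls}.\tag{3}$$
With $\Xi=(\psi\phi^\top,\psi Y)$, we have $\mathbb E\{H_l(a,A)\Xi\}=H_lV(a)$. Let $J=\lfloor\log_2n/(2s+1)\rfloor$ and define
$$\tilde V(a)=(\tilde G,\tilde r)(a)=P_{n,0}\{H_J(a,A)\Xi\},\qquad\tilde\pi=P_{n,0}\phi,\qquad\tilde\theta=\tilde\pi^\top\tilde{\mathbf h}.$$
Here $\tilde{\mathbf h}(a)$ is the least-norm minimizer of $\|\tilde r(a)-\tilde G(a)\mathbf b\|$ over $\|\mathbf b\|\le B$.

**Proposition 1.** *Uniformly over $\mathcal P$, $\mathbb E\|\tilde\theta-\theta\|_2^2\le C\varepsilon^2$. For some $C_1$, with probability at least $1-\alpha_0/2$,*
$$\|\tilde\theta-\theta\|_2\le C_1\varepsilon,\qquad\|\tilde\pi-\pi\|\le C_1n^{-1/2},\qquad\sup_a\|\tilde V-V\|+\|\tilde\theta-\theta\|_\infty\le\varepsilon\log n.\tag{4}$$

The proof, in Appendix A.1, uses the stability argument of Deaner (2018) and Kallus et al. (2021). Under Assumption E, every class above contains binary-response regression with a small Hölder mean (Appendix B.1). Hence $\varepsilon$ is the minimax estimation rate in all of them (Tsybakov, 2009). Neither source conditions nor proxy strength affect it.

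### 3.2 Sample-split estimator of a polynomial in the moments

Condition on fold $0$ and write $\Delta=V-\tilde V$. Both tests estimate a curve of the form
$$\Phi(a)=\Phi_0(a)+\sum_{d=1}^L\Phi_d(a)[\Delta(a),\dots,\Delta(a)],$$
where $\Phi_d(a)$ is a known $d$-linear form. Put $Q_0=H_J$ and $Q_u=H_{J+u}-H_{J+u-1}$ for $u\ge1$. Define
$$\hat\Delta^{(i)}_u(a)=P_{n,i}\{Q_u(a,A)\Xi\}-1\{u=0\}\tilde V(a).$$
Define $U_j\ge0$ by $2^{J+U_j}=\rho_j^{-1/s}$. Let $\mathcal U_d\subset\mathbb N_0^d$ consist of $0$ and all $u\ne0$ with
$$|u|_1-\tfrac14|u|_\infty\le(j-\tfrac14)U_j,\qquad j=\#\{i:u_i>0\}.\tag{5}$$
The estimator is
$$\hat\Phi=\Phi_0+\sum_{d=1}^L\sum_{u\in\mathcal U_d}\Phi_d[\hat\Delta^{(1)}_{u_1},\dots,\hat\Delta^{(d)}_{u_d}].$$
Let $\hat\Phi'$ be its copy computed from folds $L+1,\dots,2L$.

For a centered random function $N$, let $\|N\|_{(4)}^4=\iint\operatorname{Cov}\{N(a),N(a')\}^2\,da\,da'$. Then $\|N\|_{(4)}$ is the Schatten 4-norm of the operator $g\mapsto\langle N,g\rangle$, so it obeys the triangle inequality.

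**Proposition 2.** *Suppose $\tau\ge\varepsilon$, $\sup_a\|\Delta(a)\|\le\tau$, and $\|\Phi_d(a)\|\le C\tau^{1-d}$ for $1\le d\le L$. Conditionally on fold $0$,*
$$\|\mathbb E\hat\Phi-\Phi\|_\infty+\|\hat\Phi-\mathbb E\hat\Phi\|_{(4)}\le CR_L(\tau).$$

The proof is in Appendix A.2. Rule (5) gives each order $j$ its own resolution. The term $|u|_\infty/4$ makes the bias and variance sums geometric, which avoids logarithmic factors.

## 4 Minimax parametric null testing

### 4.1 Test statistics

Given $\tau$, the candidate null curves are
$$\widehat{\mathcal M}=\{m\in\mathcal M:\|m-\tilde\theta\|_\infty\le\tau,\ \|m-\tilde\theta\|_2\le C_1\varepsilon\}.$$
For a polynomial $\Phi_m$, let $T(m)=\int\hat\Phi_m\hat\Phi'_m\,da$. The test rejects unless some candidate has $T(m)\le C_2\bar\rho^2$, where $C_2$ is large. We use two choices of $(\Phi_m,\tau,\bar\rho)$.

*Ridge test.* Let $\Theta(G,r)=\tilde\pi^\top(G^\top G+\tau^2I)^{-1}G^\top r$. Take $\Phi_m$ to be the degree-$L$ Taylor polynomial of $\Theta-m(a)$ at $\tilde V(a)$. For a small fixed $\iota>0$, set
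$$\tau=\max\Big\{\varepsilon n^\iota,\ \sup_{j\ge1}\rho_j^{\,j/(j+\kappa)}\Big\},\qquad\bar\rho=\tau^{1+\kappa},\qquad L=\lceil1/\iota\rceil .$$

*Determinant test.* Let $k<\infty$ and $L=k$. Define
$$\lambda_j=\rho_{j+1}^{\,j+1}/\rho_j^{\,j}=\varepsilon^{1-1/(D_jD_{j+1})},\qquad\tau=\lambda\vee\lambda_{k-1},\qquad\bar\rho=R_k(\tau).$$
With $\sigma_i$ denoting singular values in decreasing order, take
$$\Phi_m=\frac1{\prod_{i=1}^k\{\sigma_i(\tilde G)\vee\tau\}}\det\begin{pmatrix}G&r\\\tilde\pi^\top&m\end{pmatrix},$$
expanded by rows around $\tilde V$.

### 4.2 Continuous proxies

Define
$$\Gamma(\kappa)=\inf_{j\ge1}\frac{2s(1+\kappa)}{(4s+2-1/j)(1+\kappa/j)},\qquad\text{so that}\qquad n^{-\Gamma(\kappa)}=\sup_{j\ge1}\rho_j^{\,j(1+\kappa)/(j+\kappa)}.$$

**Theorem 1.** *Assume (E1), and let $\kappa\in[0,1]$.*

1. *If $\kappa>1/(4s+2)$, then $\rho^*(\mathcal P_\kappa)\asymp n^{-\Gamma(\kappa)}$.*
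2. *If $\kappa\le1/(4s+2)$, then $\Gamma(\kappa)=(1+\kappa)s/(2s+1)$ and $\rho^*(\mathcal P_\kappa)=n^{-\Gamma(\kappa)+o(1)}$.*

*The upper bounds hold for arbitrary features and are attained by the ridge test.*

The denominator in $\Gamma$ is a concave quadratic in $1/j$. Comparing consecutive values shows that order $j$ is optimal for $\kappa_j\le\kappa\le\kappa_{j-1}$, where
$$\kappa_j=\Big(4s+2-\frac1j-\frac1{j+1}\Big)^{-1},\qquad\kappa_0=\infty .$$
These phase transitions accumulate at $1/(4s+2)$. Ingster's rate holds exactly when $\kappa\ge\kappa_1=2/(8s+1)$. The same threshold is sharp under ordinary source conditions.

**Theorem 2.** *Assume (E1), and let $\beta\in[0,1/2]$. Then*
$$\rho^*(\mathcal P^{\rm src}_\beta)\asymp n^{-2s/(4s+1)}\quad\Longleftrightarrow\quad\beta\ge\frac1{8s+1}.$$
*More precisely, for every $\iota>0$,*
$$c\max\{\rho_1,\ \rho_2^{(1+2\beta)/(1+\beta)},\ \varepsilon^{1+2\beta}n^{-\iota}\}\le\rho^*(\mathcal P^{\rm src}_\beta)\le\rho^*(\mathcal P_{2\beta}).$$

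For $s=2$, the exponent rises from $2/5$ at $\beta=0$ to $4/9$ at $\beta=1/17$. The loss also occurs when the operator is injective and its degree of ill-posedness is known.

**Corollary 1.** *Assume (E1) with $b_i\ge ci^{-C}$. Restrict $\mathcal P$ to laws for which, at every dose, the ordered singular values of $G(a)$ are within a factor of two of those of $\operatorname{diag}\{1,(b_i^29^{-\lceil i/2\rceil}/8)_{i\ge1}\}$. The separation rate over this class is $n^{-s/(2s+1)+o(1)}$.*

These three results are proved in Appendices A.3 and B.4.

### 4.3 Finite-dimensional proxies

**Theorem 3.** *Assume (E2). There is $\bar\lambda>0$ such that, for every $\iota>0$ and all $0\le\lambda\le\bar\lambda$,*
$$c\min\{R_k(\lambda),\varepsilon n^{-\iota}\}\le\rho^*(\mathcal P,\lambda)\le C\min\{R_k(\lambda),\varepsilon\}.$$
*The determinant test attains the upper bound. If $\lambda\ge\rho_k$, the lower bound holds even among laws with $\sigma(a)\ge\lambda$ at every dose. Moreover,*
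$$c\,\varepsilon/\log n\le\rho^*(\mathcal P)\le C\varepsilon .$$

The proof is in Appendices A.3 and B.5. For $\lambda\ge\lambda_1$, the rate is Ingster's. As $\lambda$ falls below $\lambda_1>\dots>\lambda_{k-1}$, the rate becomes $\rho_2^2/\lambda,\dots,\rho_k^k/\lambda^{k-1}$ in turn, until it reaches the estimation rate. For binary proxies with $s=2$ and $\lambda=n^{-t}$, $t>0$, the three regimes are as follows.

| Proxy strength | Separation rate |
|---|---|
| $t\le68/171$ | $n^{-4/9}$ |
| $68/171\le t<42/95$ | $n^{t-16/19}$ |
| $t\ge42/95$ | $n^{-2/5+o(1)}$ |

The size guarantee involves no assumption on strength. A single test serves all $\lambda\le\lambda_{k-1}$.

### 4.4 The null of no effect in any latent stratum

If $\mathbf h(a)$ is constant in $a$, so is $\mathbb E\{Y(a)\mid U,X\}$. Miao et al. (2018) test a null of this kind.

**Proposition 3.** *Assume (E2). Within $\mathcal P$, consider the null that Assumption B holds with a constant $\mathbf h$, against alternatives with $\theta$ at $L_2$ distance at least $\rho$ from the constants. The separation rate is of order $\rho_1$.*

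Thus "no effect in any stratum" is polynomially easier to test than "no effect on average", against the same alternatives. The proof is in Appendix A.3.

**Remark 1.** The lower bounds also limit adaptive confidence sets. Suppose a set covers $\theta$ with probability at least $1-\alpha_0/2$ throughout $\mathcal P$, and let $\rho<\rho^*(\mathcal P)$. At some null law, its $L_2$ diameter is at least $\rho$ with probability at least $\alpha_0/2$. Otherwise one could test at separation $\rho$ by accepting when the set meets $\mathcal M$ and has diameter below $\rho$.

**Remark 2.** The results concern uniform power, so they do not contradict the fixed-direction theorem of Ham, Wu and Cui (2026). In the least favorable laws, $\theta$ has bounded $s$-Hölder norm but the bridges oscillate with the dose. Requiring smooth bridges would define a different problem. Our tests use known $s$, $\kappa$ and $B$, and their critical values are conservative. The exponents in Theorem 2 agree except when $1/(4s+2)<2\beta<\kappa_2$. On that short interval, the exact exponent under (D2) remains open.

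# Supplementary Materials

## A Remainder control and upper bounds

### A.1 Proof of Proposition 1

Let $E(a)=\|\tilde V(a)-V(a)\|+\|\tilde\pi-\pi\|$. Since $\mathbf h(a)$ is feasible, $\|\tilde r-\tilde G\tilde{\mathbf h}\|\le\|\tilde r-\tilde G\mathbf h\|\le CE$. By (1),
$$|\tilde\theta-\theta|\le BE+|\mathbf q^\top(G\tilde{\mathbf h}-r)|\le CE.$$
By (3) and $f_A=G_{00}\le B$, we have $\mathbb E\{E(a)^2\}\le C(2^{-2Js}+2^J/n)\le C\varepsilon^2$. This gives the risk bound. Markov's inequality gives the first two bounds in (4).

On each of the $2^J$ intervals, $\tilde V-H_JV$ is a polynomial in the rescaled dose. Its coefficients are averages of centered Hilbert-valued variables whose norms and variances are $O(2^J)$. Bernstein's inequality in Hilbert space (Pinelis, 1994) and a union bound give $\sup_aE(a)=O(\varepsilon\sqrt{\log n})$ with probability tending to one. ∎

### A.2 Proof of Proposition 2

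Let $\Delta_u=\mathbb E\hat\Delta_u^{(i)}$ and $N_u^{(i)}=\hat\Delta_u^{(i)}-\Delta_u$. Then $\Delta=\sum_u\Delta_u$. By (3), $\|\Delta_0\|\le C\tau$ and $\|\Delta_u\|\le C\varepsilon2^{-su}$ for $u\ge1$. A multi-index $u$ with $j\ge1$ positive entries therefore contributes a mean of size at most
$$C\tau^{1-j}\varepsilon^j2^{-s|u|_1}.\tag{6}$$

Since $\varepsilon^2\asymp2^J/n$, the nuclear norm of $\mathbb E\{N_u^{(i)}(a)\otimes N_u^{(i)}(a')\}$ is at most
$$C\varepsilon^22^u\big[1\{|a-a'|\le2^{1-J-u}\}+2^{-J-u}\big].\tag{7}$$
The bracket is bounded by $2$ and has $L_2([0,1]^2)$ norm $O(2^{-(J+u)/2})$.

Expand each argument of $\Phi_d$ into mean and noise. Consider the term whose noisy arguments form a set $S\ne\emptyset$. The folds are independent, so its covariance kernel is bounded by $C\tau^{2-2d}\prod_{i\notin S}\sup_a\|\Delta_{u_i}\|^2$ times the product of (7) over $S$. Its $\|\cdot\|_{(4)}$ norm is thus at most
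$$C\tau^{1-d}\,2^{-(J+\max_Su_i)/4}\prod_{i\notin S}\sup_a\|\Delta_{u_i}\|\prod_{i\in S}\varepsilon2^{u_i/2}.$$
For $u=0$, this is at most $C\varepsilon2^{-J/4}\le C\rho_1$. If $u$ has $j\ge1$ positive entries, it is at most
$$C\tau^{1-j}\varepsilon^j2^{|u|_1/2-|u|_\infty/4-J/4}.\tag{8}$$

It remains to sum. Write $t=|u|_\infty$ and $g=jt-|u|_1\ge0$. At most $C(1+g)^L$ indices share a value of $(j,t,g)$, and (5) reads $t\le U_j+g/(j-1/4)$. Summing geometrically over $t$ at fixed $j$ gives
$$\sum_{u\notin\mathcal U_d}2^{-s|u|_1}\le C2^{-sjU_j}\sum_g(1+g)^L2^{-sg/(4j-1)},$$
$$\sum_{u\in\mathcal U_d}2^{|u|_1/2-|u|_\infty/4}\le C2^{(j/2-1/4)U_j}\sum_g(1+g)^L2^{-g/(8j-2)}.$$
Both series converge. Finally,
$$\varepsilon^j2^{-sjU_j}\asymp\rho_j^{\,j},\qquad\varepsilon^j2^{(j/2-1/4)U_j-J/4}\asymp n^{-j/2}\rho_j^{-(2j-1)/(4s)}=\rho_j^{\,j}.$$
The omitted terms (6) and the retained terms (8) therefore each sum to at most $C\sum_{j\le L}\tau^{1-j}\rho_j^{\,j}$. ∎

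### A.3 Proofs of the upper bounds

**Lemma 1.** *Let $m$ range over a compact convex set of bounded dimension. Let $\hat\Phi_m=S_m+N_m$ be affine in $m$, where $S_m$ is deterministic, $N_m$ is centered, and $\|N_m\|_{(4)}\le C\bar\rho$. Let $\hat\Phi_m'$ be an independent copy. With probability at least $1-\alpha_0/2$, simultaneously for all $m$,*
$$\big|\langle\hat\Phi_m,\hat\Phi_m'\rangle-\|S_m\|_2^2\big|\le\tfrac12\|S_m\|_2^2+C'\bar\rho^2 .$$

*Proof.* Choose a simplex of maximal volume in the set, relative to its affine hull, with vertices $m_i$. Every point of the set then has barycentric coordinates in $[-1,1]$. Let $\Pi$ project onto the span of the $S_{m_i}$. Then
$$|\langle N_m,N'_m\rangle|\le\sum_{i,l}|\langle N_{m_i},N'_{m_l}\rangle|,\qquad|\langle S_m,N_m\rangle|\le\|S_m\|_2\sum_i\|\Pi N_{m_i}\|_2 .$$
The second moment of $\langle N_{m_i},N'_{m_l}\rangle$ is the trace of a product of two covariance operators, hence $O(\bar\rho^4)$. Also $\mathbb E\|\Pi N_{m_i}\|_2^2=O(\bar\rho^2)$. Markov's inequality completes the proof. ∎

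We now condition on fold $0$ and work on the event (4). For both tests, $\tau/\varepsilon$ is at least a positive power of $n$. Under the null, $\theta$ is therefore a candidate. Every candidate satisfies $\|m-\theta\|_\infty\le2\tau$.

*Theorems 1 and 2.* Put
$$\mathcal A(G)=\begin{pmatrix}\tau I&G\\-G^\top&\tau I\end{pmatrix}.$$
This is $\tau I$ plus a skew-adjoint operator, so $\|\mathcal A^{-1}\|\le1/\tau$. Also $\Theta(G,r)=(0,\tilde\pi)^\top\mathcal A(G)^{-1}(r,0)$. Write $\tilde{\mathcal A}=\mathcal A(\tilde G)$ and $\mathcal D=\mathcal A(G)-\tilde{\mathcal A}$. The degree-$d$ term of the Neumann series is
$$v_1^\top(-\mathcal D\tilde{\mathcal A}^{-1})^{d-1}\{(r-\tilde r,0)-\mathcal Dv_2\},\qquad v_1=\tilde{\mathcal A}^{-\top}(0,\tilde\pi),\quad v_2=\tilde{\mathcal A}^{-1}(\tilde r,0).$$
By (1) and (4),
$$(0,\tilde\pi)=\tilde{\mathcal A}^\top(\mathbf q,0)+O(\tau),\qquad(\tilde r,0)=\tilde{\mathcal A}(0,\mathbf h)+O(\tau).$$
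So $v_1$ and $v_2$ are bounded, and the $d$-linear form has norm $O(\tau^{1-d})$. The Taylor remainder is $O\{\tau(\varepsilon\log n/\tau)^{L+1}\}=O(n^{-1/2})$. By (D1), $|\Theta(V)-\theta|\le C(n^{-1/2}+\tau^{1+\kappa})$.

The choice of $\tau$ gives $n^{-1/2}\le R_L(\tau)\le\bar\rho$. By Proposition 2, Lemma 1 applies with $S_m=\theta-m+O(\bar\rho)$. Under the null, $T(\theta)\le C_2\bar\rho^2$. If $d_0\ge C\bar\rho$ with $C$ large, every candidate has $T(m)>C_2\bar\rho^2$.

If $\kappa>1/(4s+2)$, then $\Gamma(\kappa)/(1+\kappa)<s/(2s+1)$, so $\bar\rho=n^{-\Gamma(\kappa)}$ for small $\iota$. Otherwise $\bar\rho=(\varepsilon n^\iota)^{1+\kappa}$, with $\iota$ arbitrary. The upper bound in Theorem 2 follows from $\mathcal P^{\rm src}_\beta\subset\mathcal P_{2\beta}$.

*Theorem 3.* For a candidate $m$, (1) and (4) give
$$\begin{pmatrix}\tilde G&\tilde r\\\tilde\pi^\top&m\end{pmatrix}=\begin{pmatrix}I\\\mathbf q^\top\end{pmatrix}G\begin{pmatrix}I&\mathbf h\end{pmatrix}+O(\tau).$$
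For $i\le k$, the $i$th singular value of this matrix is therefore $O\{\sigma_i(\tilde G)\vee\tau\}$. A degree-$d$ term of the row expansion retains $k+1-d$ of its rows. Their volume is at most the product of the $k+1-d$ largest singular values. After normalization, the $d$-linear form has norm $O(\tau^{1-d})$.

A column operation shows that the determinant in $\Phi_m$ equals $(m-\tilde\pi^\top\mathbf h)\det G$. Hence
$$|\Phi_m|\asymp|m-\theta+O(n^{-1/2})|\prod_{i=1}^k\min\{1,\sigma_i(G)/\tau\}.$$
Under the null, $\Phi_\theta=O(n^{-1/2})$. Proposition 2 and Lemma 1 then give the size bound.

Since $\sigma_1(G)\ge f_A\ge1/B$, the product is at least $c(\lambda/\tau)^{k-1}$ wherever $\sigma\ge\lambda$. The same two results give rejection once $d_\lambda\ge C(\tau/\lambda)^{k-1}R_k(\tau)$. This threshold equals $CR_k(\lambda)$, because $j=k$ attains the maximum in $R_k$ on $(0,\lambda_{k-1}]$. Finally, there are no candidates if $d_\lambda>2C_1\varepsilon$.

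*Proposition 3.* Take $2^l\asymp\rho_1^{-1/s}$. For $\|\mathbf b\|\le B$, estimate $S_{\mathbf b}=H_l(r-G\mathbf b)$ without bias on two folds. By (7), the noise has norm $O(2^{l/4}n^{-1/2})=O(\rho_1)$. Lemma 1 applies unchanged to $\mathbb R^k$-valued functions.

Under the null, $S_{\mathbf h}=0$. For every $\mathbf b$, (1) gives $|\theta-\pi^\top\mathbf b|\le B\|r-G\mathbf b\|$. Under the alternative, therefore, $\|S_{\mathbf b}\|_2\ge\rho/B-C\rho_1$. Reject when the inner product of the two estimates exceeds $C\rho_1^2$ for all $\mathbf b$. The lower bound is the case $j=1$ of Appendix B.3, whose null laws have $\mathbf h=0$. ∎

## B Least favorable laws and lower bounds

### B.1 A family of latent-variable models

Take $X$ constant. Let $U,W,Z$ take values in a space $\mathbb S$ with its uniform probability measure.

- Under (E1), $\mathbb S$ is the circle and $\ell_i=3^{-\lceil i/2\rceil}$.
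- Under (E2), $\mathbb S$ has $k$ points, identified with proxy values whose feature vectors form a basis. Let $1,e_1,\dots,e_{k-1}$ be an orthonormal basis of functions on $\mathbb S$, and let $\ell_i=1/2$.

In both cases
$$f(w\mid u)=1+\sum_i\ell_ie_i(w)e_i(u)\ge1/2 .$$
On the circle this is a Poisson kernel. Write $e=(e_i)_{i\ge1}$. Consider a matrix function
$$M(a)=\begin{pmatrix}\bar y&\alpha^\top\\\zeta&\Lambda\end{pmatrix},\qquad\int_0^1\alpha\,da=0,$$
which is diagonal outside a finite block and has $\Lambda$ injective almost everywhere. Put
$$\mathsf h=\Lambda^{-1}\zeta,\qquad\mathsf q=\Lambda^{-\top}\alpha,\qquad\theta=\bar y-\alpha^\top\mathsf h,\qquad\theta(a,u)=\theta(a)+\sum_i\ell_i\mathsf h_i(a)e_i(u).$$
Let $A$ be uniform. For $y=\pm1$, set
$$f(z,u\mid a)=1+\sum_i\ell_i^{-1}\Big\{\alpha_i+\sum_l\Lambda_{li}e_l(z)\Big\}e_i(u),$$
$$f(y,w\mid u,z,a)=\tfrac12\{f(w\mid u)+y\,\theta(a,u)\}.$$
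In every use below, $f(z,u\mid a)\ge1/2$ and $|\theta(a,u)|\le1/2$. Generate $Y(a)$ from its conditional law given $(W,U)$ at dose $a$, using an independent uniform variable.

Conditions (A1) and (A2) hold by construction. Since $\int\alpha=0$, both $U$ and $W$ are uniform, and $\mathbb E\{Y(a)\}=\theta(a)$. Condition (A3) holds because $\Lambda$ is injective and every $\ell_i\neq0$. Integrating out $U$ gives the observed density relative to the uniform law:
$$1+\begin{pmatrix}1&e(z)^\top\end{pmatrix}M(a)\begin{pmatrix}y\\e(w)\end{pmatrix}.\tag{9}$$
Direct integration shows that $h=\theta+\mathsf h^\top e(w)$ and $q=1-\mathsf q^\top e(z)$ satisfy (B1) and (B2).

In the basis $(1,e)$, we have
$$G=\begin{pmatrix}1&\alpha^\top\\0&\Lambda\end{pmatrix},\qquad r=\begin{pmatrix}\bar y\\\zeta\end{pmatrix}.$$
So $V$ is affine in $M$. Under (E2), $\sigma\ge c\,\sigma_{\min}(\Lambda)$. Taking $\alpha=\zeta=0$ and $\Lambda$ constant gives ordinary binary-response regression.

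### B.2 Reduction to moment matching

Fix a constant diagonal matrix $M_*=\operatorname{diag}(0,\Lambda_*)$ whose law $P_*$ in (9) has density at least $1/2$. Divide $[0,1/2]$ into $K$ equal cells. A *configuration* is a choice of $M$ on one cell. It is repeated on the cell shifted by $1/2$, with the first row negated. This ensures $\int\alpha=0$. The negation reverses the signs of $\theta$ and $\mathsf q$, and preserves $\Lambda$ and $\mathsf h$.

Configurations are *admissible* if assembling them gives laws in the class under study. We also allow diagonal configurations with zeros in $\Lambda$. Replacing those zeros by an arbitrarily small bump restores (A3), preserves $\theta$, and changes the law arbitrarily little.

The *bump* of an interval is a rescaling of $\exp[-1/\{t(1-t)\}]$, $0<t<1$. Bumps of height $O(\delta)$ on disjoint intervals of length $1/(2K)$ have total $s$-Hölder norm $O(\delta K^s)$.

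We may take the sample size to be Poisson with mean $2n$, at a cost of $o(1)$ in error probability. Different pairs of cells are then independent. A configuration with density ratio $1+g$ relative to $P_*$ has likelihood ratio $\mathcal E(g)=\prod_i\{1+g(O_i)\}$. Since $P_*g=0$,
$$\langle\mathcal E(g),\mathcal E(g')\rangle=\exp(2nP_*gg')\tag{10}$$
in $L_2$ of the base experiment. Let $\mathcal E_l(g)$ be the coefficient of $t^l$ in $\mathcal E(tg)$. By (10), components with different $l$ are orthogonal and $\|\mathcal E_l(g)\|^2=(2nP_*g^2)^l/l!$. For a prior $\Pi$ on configurations, write $\mathcal E(\Pi)=\int\mathcal E\,d\Pi$.

**Lemma 2.** *Let $K\to\infty$, and let $\Pi_0,\Pi_1$ be finitely supported priors on admissible configurations. Suppose $\theta=0$ under $\Pi_0$. Suppose $\Pi_1$ gives probability at least $c$ to configurations with*
$$\int_{\rm cell}\theta^2\,1\{\sigma_{\min}(\Lambda)\ge\lambda\}\ge\rho^2/K .$$
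*If $K\|\mathcal E(\Pi_1)-\mathcal E(\Pi_0)\|^2$ is below a small constant depending on $\alpha_0$, then $\rho^*(\cdot,c'\lambda)\ge c'\rho$.*

*Proof.* Mix each prior equally with the base configuration, and swap the two copies of the cell with probability $1/2$. The null mixture now has likelihood ratio at least $1/2$. The $\chi^2$ divergence per pair of cells is thus at most $\|\mathcal E(\Pi_1)-\mathcal E(\Pi_0)\|^2$. Drawing cells independently makes the total variation distance less than $(1-2\alpha_0)/2$.

Under the second prior, with probability tending to one, at least $cK/4$ cells satisfy the displayed inequality. In each of them, choose a subset on which the integral equals $\rho^2/K$ and $\sigma_{\min}(\Lambda)\ge\lambda$, together with its shifted copy. The restrictions of $\theta$ to these sets are orthogonal, have equal norms, and carry independent random signs. The projection of their sum onto the restriction of $\mathcal M$ has expected squared norm at most $2\dim(\mathcal M)\rho^2/K$. Hence $d_{c'\lambda}\ge c'\rho$ with probability tending to one. The two error probabilities cannot both be at most $\alpha_0$. ∎

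From now on, measures are signed and finitely supported. Write $\nu\equiv_d\nu'$ if they integrate all polynomials of degree at most $d$ equally. For $x=(\xi_1,\dots,\xi_j,\eta)$, put
$$p(x)=\eta-\xi_1\cdots\xi_j,\qquad\mathcal X=(0,2)^{j+1},\qquad\mathcal V=\{x\in\mathcal X:p(x)=0\}.$$

**Lemma 3.** *Let $\nu$ be a measure on $\mathbb R^{j+1}$.*

1. *If $\int p\,d\nu=0$, then $\nu\equiv_j\nu'$ for some $\nu'$ on $\mathcal V$.*
2. *In every case, $\nu\equiv_{2j-1}\nu'$ for some $\nu'$ on $\mathcal X$ that is nonnegative off $\mathcal V$.*

*Proof.* Division by $p$, which is monic in $\eta$, writes any polynomial as $pF+F_0(\xi)$. If the polynomial vanishes on $\mathcal V$, then $F_0$ vanishes on an open set, so $F_0=0$. By linear duality, a measure is $\equiv_d$ to a measure on $\mathcal V$ exactly when it annihilates $pF$ for all $F$ of degree at most $d-j$. This proves part 1.

For part 2, consider the functionals $F\mapsto\int pF\,d\nu''$, with $\nu''\ge0$ on $\mathcal X$, acting on polynomials of degree at most $j-1$. They form a convex cone. If it were not the whole dual space, some nonzero $F$ would satisfy $pF\ge0$ on $\mathcal X$. Since $p$ changes sign across $\mathcal V$, $F$ would vanish on $\mathcal V$. It would then be a multiple of $p$, which its degree forbids. So some $\nu''\ge0$ makes $\nu-\nu''$ annihilate every such $pF$, and the first paragraph applies. ∎

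**Lemma 4.** *Let $g_x=g^0+\sum_ix_ig^i$, where $nP_*(g^0)^2\le C$ and $nP_*(g^i)^2\le\epsilon^2\le1$ for $i\ge1$. For a fixed $\nu\equiv_{d-1}0$,*
$$\Big\|\int\mathcal E(g_x)\,d\nu(x)\Big\|\le C\epsilon^d .$$

*Proof.* By (10), the squared norm is $\iint\exp\{b(\epsilon x,\epsilon x')\}\,d\nu(x)\,d\nu(x')$, where $b$ is bi-affine with bounded coefficients. In the power series, only monomials of degree at least $d$ in each of $x$ and $x'$ survive. ∎

### B.3 The chain of order $j$

Fix a finite $j\le k$, and let $\rho_j\le\lambda\le\bar\lambda$ with $\bar\lambda$ small. Under (E2), take $\Lambda_*=\lambda I$. Under (E1), take its first $j-1$ diagonal entries equal to $\lambda$ and the others equal to $\ell_i^2/8$. The latter contribute at most $1/4$ in absolute value to $f(z,u\mid a)$.

Let $K=\lceil\rho_j^{-1/s}\rceil$ and $\delta=c_0\rho_j$, with $c_0$ small. Let $\omega$ be the bump of the cell, and let $\mathbf e_i$ denote coordinate vectors. For $j\ge2$ and $x\in\mathcal X$, set
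$$\alpha=\delta\omega\xi_1\mathbf e_1,\qquad\zeta=\delta\omega\xi_j\mathbf e_{j-1},\qquad\bar y=\delta^j\lambda^{1-j}\omega^j\eta,$$
$$\Lambda=\Lambda_*-\delta\omega\sum_{i=1}^{j-2}\xi_{i+1}\mathbf e_i\mathbf e_{i+1}^\top .$$
For $j=1$, set $\bar y=\delta\omega p(x)$, $\alpha=\zeta=0$ and $\Lambda=\Lambda_*$. Inverting the bidiagonal matrix gives, for $1\le i<j$,
$$\theta=\delta^j\lambda^{1-j}\omega^jp(x),\qquad|\mathsf h_i|\le C(\delta/\lambda)^{j-i},\qquad|\mathsf q_i|\le C(\delta/\lambda)^i.\tag{11}$$
The other coordinates of $\mathsf h$ and $\mathsf q$ vanish. For small $c_0$, Assumptions A–C hold.

Choose $x^*\in\mathcal X\setminus\mathcal V$. Apply Lemma 3(2) to minus the point mass at $x^*$, and add that point mass to the result. This gives $\nu\equiv_{2j-1}0$ whose negative part is supported on $\mathcal V$ and whose positive part charges $x^*$. Normalize these parts to obtain $\Pi_0$ and $\Pi_1$.

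The perturbation is affine in $x$. Lemma 4 applies with $\epsilon^2=Cn\delta^2/K\asymp c_0^2n^{-1/D_j}$. Since $K\asymp n^{2j/D_j}$,
$$K\|\mathcal E(\Pi_1)-\mathcal E(\Pi_0)\|^2\le CK\epsilon^{4j}\le Cc_0^{4j}.$$
For small $c_0$, Lemma 2 gives the lower bound
$$c\,\rho_j^{\,j}\lambda^{1-j}\tag{12}$$
in any class containing these laws. It holds for $d_0$ and, under (E2), for $d_{c\lambda}$.

### B.4 Lower bounds for continuous proxies

*Theorem 1.* Take $\lambda=\rho_j^{\,j/(j+\kappa)}\ge\rho_j$, so that (12) equals $c\lambda^{1+\kappa}$. We must verify (D1). Here $\pi=\mathbf e_0$, and the leading $j\times j$ block of $G$ is upper bidiagonal. The corresponding block of $\mathsf H=G^\top G+t^2I$ is tridiagonal, with
$$\mathsf H_{00}=1+t^2,\qquad\mathsf H_{01}=O(\delta),\qquad\mathsf H_{ii}\asymp\lambda^2+t^2,\qquad\mathsf H_{i,i+1}=O(\lambda\delta)\quad(i\ge1).$$
Normalize $\mathsf H$ symmetrically to have unit diagonal. Its off-diagonal entries become $O(\delta/\lambda)$, and its $(0,1)$ entry becomes $O\{\delta(\lambda^2+t^2)^{-1/2}\}$. In the Neumann series, every path from $0$ to $i$ begins with the edge $(0,1)$ and has at least $i$ edges. Therefore
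$$|(\mathsf H^{-1})_{00}|\le\frac C{1+t^2},\qquad|(\mathsf H^{-1})_{0i}|\le\frac{C\delta(\delta/\lambda)^{i-1}}{\lambda^2+t^2}.$$
Together with (2) and (11), this gives
$$|\theta-\theta_t|\le C\delta^j\lambda^{1-j}\frac{t^2}{\lambda^2+t^2}\le Cc_0^j\,t^{1+\kappa}.$$
Hence $\rho^*(\mathcal P_\kappa)\ge c_j\rho_j^{\,j(1+\kappa)/(j+\kappa)}$ for every $j$. If $\kappa>1/(4s+2)$, a finite $j$ attains $\Gamma(\kappa)$. Otherwise take $j$ arbitrarily large. ∎

*Theorem 2.* The leading block of $G$ has smallest singular value at least $c\lambda$. Since $G\mathbf e_0=\mathbf e_0$, Jensen's inequality on this block gives
$$\|(GG^\top)^{-\beta/2}\mathbf e_0\|\le\|G^{-1}\mathbf e_0\|^\beta=1 .$$
So (D2) holds whenever $|\theta|+\|\mathsf h\|+\|\mathsf q\|$ is at most a small multiple of $\lambda^\beta$. By (11), this is true for the chains just used with $\kappa=2\beta$ and $j\in\{1,2\}$.

For general $j$, take $\lambda=\rho_j$, and multiply the first row and the first column of $M$ by $\lambda^\beta$. This multiplies $\mathsf h$ and $\mathsf q$ by $\lambda^\beta$, and $\theta$ by $\lambda^{2\beta}$. Lemma 4 still applies, so the lower bound is $c\rho_j^{1+2\beta}$ for every $j$.

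This proves the displayed inequalities. The threshold follows because $\rho_2^{(1+2\beta)/(1+\beta)}/\rho_1\to\infty$ exactly when $2\beta<\kappa_1$. ∎

*Corollary 1.* Take $\Lambda_*=\operatorname{diag}(\ell_i^2/8)$, and let $G_*$ be the resulting operator. Place the chain on $j-1$ consecutive indices with $\ell_i^2\asymp\rho_j$. Replace $\lambda^{j-1}$ by the product of the corresponding diagonal entries. These indices are $O(\log n)$.

With $\delta=\rho_j/(\log n)^{C'}$ and $C'$ large, Assumptions A–C hold and $G=G_*\{I+o(1)\}$ in operator norm. The singular values therefore satisfy the restriction. The argument for (12) gives the lower bound $c\rho_j/(\log n)^{jC'}$ for every $j$. The upper bound follows from Proposition 1. ∎

### B.5 Lower bounds for finite-dimensional proxies

For $\lambda\ge\rho_k$, maximize (12) over $j\le k$. Every law used has $\sigma\ge c\lambda$ at all doses. Constant multiples of $\lambda$ change $R_k(\lambda)$ only by constant factors, so this proves the first lower bound of Theorem 3 in this range.

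The function $\rho^*(\mathcal P,\lambda)$ is nonincreasing in $\lambda$, and we may assume $\iota$ is small. It therefore remains to treat
$$\lambda\le\rho_k,\qquad\rho:=R_k(\lambda)=\rho_k^k\lambda^{1-k}\le\varepsilon n^{-\iota}.$$
The chain would now have unbounded bridges, so we use two scales.

*Step 1: configurations.* Take $M_*=0$ and $K=\lceil\rho^{-1/s}\rceil$. Split each cell into $K_1=\lceil(\rho/\rho_k)^{1/s}\rceil$ subcells. Let $\Omega$ be the bump of the cell and $\omega$ that of the current subcell. A configuration has one parameter $\gamma\in[0,2]$, and one vector $x\in\mathbb R^{k+1}$ for each subcell. With indices taken modulo $k$, set
$$M^0=\operatorname{diag}(\rho,\lambda\eta\omega^k,\lambda,\dots,\lambda)-\rho_k\omega\sum_{i=1}^k\xi_i\mathbf e_{i-1}\mathbf e_i^\top,$$
$$M=c_0\Omega\,S_\gamma M^0S_\gamma^\top\operatorname{diag}(c_0,1,\dots,1),\qquad S_\gamma=I-\gamma(0,1,\dots,1)^\top\mathbf e_0^\top .$$
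Then $\det M^0=\rho_k^k\omega^kp(x)$, and $M$ has Hölder norm $O(c_0)$. Two kinds of configuration are admissible for small $c_0$.

The first kind has $\gamma=0$, $\xi=0$ and $\eta=\pm1$. Here $M$ is diagonal and $\theta=c_0^2\rho\Omega$. Moreover, $\Omega\ge c$ and $\sigma_{\min}(\Lambda)\ge c\lambda$ on a fixed fraction of the cell. Call these configurations *targets*.

The second kind has $\gamma\in[1,2]$ and every $x\in\mathcal X$. Each entry of $\operatorname{adj}M^0$ is a product of diagonal entries and of factors $\rho_k\omega\xi_i$, so it is nonnegative. The $(0,0)$ entry of $\operatorname{adj}(S_\gamma M^0S_\gamma^\top)$ equals $v^\top(\operatorname{adj}M^0)v$, where $v=(1,\gamma,\dots,\gamma)^\top$. It is therefore positive and dominates every other entry up to a constant depending only on $k$. By Cramer's rule, $\Lambda$ is invertible, $\mathsf q=O(1)$ and $\mathsf h=O(c_0)$. Also
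$$\theta=\frac{\det M}{\det\Lambda}=\frac{c_0^2\,\Omega\,\rho_k^k\omega^kp(x)}{v^\top(\operatorname{adj}M^0)v},$$
which vanishes when $x\in\mathcal V$.

For the claim in Remark 2, the denominator is a polynomial in $\omega$ with nonnegative coefficients, and is at least $c(\rho_k\omega)^{k-1}$. Every derivative of $\theta/\Omega$ with respect to $\log\omega$ is thus $O(\rho_k\omega)$. This gives a bounded Hölder norm.

*Step 2: three approximations.* For a measure $\nu$ of total mass one, define
$$F(\gamma,\nu)=\prod_{i=1}^{K_1}\int\mathcal E(g_{i,\gamma,x})\,d\nu(x),$$
where $g_{i,\gamma,x}$ is the perturbation on the $i$th pair of subcells. If $\nu\ge0$, this is the likelihood ratio obtained by drawing the subcell parameters independently from $\nu$. All measures below are independent of $n$ and $c_0$. Put
$$v_n=n\rho^2/K\le n^{-2\iota},\qquad\epsilon^2=Cc_0^2n\rho_k^2/(KK_1).$$
Then $K_1\epsilon^2=O(v_n)$. Fix $L$ so that $Kv_n^L\to0$. Write $\approx$ for equality up to an error of squared norm $O(K_1\epsilon^{4k}+v_n^L)$. We claim:

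- (a) On a fixed support, $F(\gamma,\nu)\approx$ a polynomial of degree at most $3L$ in $(\gamma,\nu)$.
- (b) If $\nu\equiv_{2k-1}\nu'$, then $F(\gamma,\nu)\approx F(\gamma,\nu')$.
- (c) If $\bar\nu\equiv_k0$, then $F(\gamma,\nu+t\bar\nu)\approx F(\gamma,\nu)+tF'(\gamma,\nu)$ for $|t|\le1$, where $F'$ is the derivative in direction $\bar\nu$.

For (a), replace each $g$ by $tg$. By (10), the squared norm of $F$ is at most $(1+Ct^2v_n/K_1)^{K_1}\le C$ when $t^2=1/v_n$. By orthogonality, the components of order above $L$ have total squared norm $O(v_n^L)$. Each term of order $l$ involves at most $l$ subcells. It has degree at most $2l$ in $\gamma$ and at most $l$ in $\nu$.

For (b) and (c), let $\bar\nu\equiv_{d-1}0$ with $d\ge1$. Each factor of $F(\gamma,\nu+t\bar\nu)$ has mean one. Lemma 4 gives, for complex $t$,
$$\|F(\gamma,\nu+t\bar\nu)\|^2\le\exp(Cv_n+C|t|^2K_1\epsilon^{2d}).$$
By Cauchy's estimate, the coefficient of $t^l$ has norm at most $C(K_1\epsilon^{2d})^{l/2}$. Taking $d=2k$ gives (b). Taking $d=k+1$ gives (c), since $(K_1\epsilon^{2k+2})^2\le K_1\epsilon^{4k}$.

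*Step 3: priors.* Let $\nu^\star$ be uniform on the two points with $\xi=0$ and $\eta=\pm1$. Since $\int p\,d\nu^\star=0$, Lemma 3(1) gives $\nu^0$ on $\mathcal V$ with $\bar\nu:=\nu^\star-\nu^0\equiv_k0$. Lemma 3(2) gives measures $\bar\nu^\pm\equiv_{2k-1}\pm\bar\nu$ on $\mathcal X$ that are nonnegative off $\mathcal V$. Let $\mathcal V_0\subset\mathcal V$ be a finite set containing all atoms of $\nu^0$ and $\bar\nu^\pm$ that lie in $\mathcal V$.

Consider the affine space of pairs $(\gamma,\nu)$, where $\nu$ has mass one on $\mathcal V_0$. The pairs with $1<\gamma<2$ and all masses positive form an open subset. A polynomial vanishing on that subset is zero. Hence there are finitely many $(\gamma_i,\nu_i)$ in it, and real numbers $a_i$, such that
$$\mathsf P(0,\nu^0)=\sum_ia_i\mathsf P(\gamma_i,\nu_i)$$
for every polynomial $\mathsf P$ of degree at most $3L$. In particular $\sum_ia_i=1$.

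Choose $t\in(0,1]$ so small that every $\nu_i+t\bar\nu^\pm$ is a probability measure. Write $F_i=F(\gamma_i,\nu_i)$ and $F_i'=F'(\gamma_i,\nu_i)$. By (a) and (c),
$$F(0,\nu^\star)\approx\sum_ia_iF(\gamma_i,\nu_i+\bar\nu)\approx\sum_ia_i(F_i+F_i').$$
By (b) and (c), $F(\gamma_i,\nu_i+t\bar\nu^\pm)\approx F_i\pm tF_i'$. Let $\bar\nu_i$ be $\bar\nu^-$ if $a_i>0$, and $\bar\nu^+$ otherwise. The derivative terms then cancel:
$$F(0,\nu^\star)+\sum_i\frac{|a_i|}tF(\gamma_i,\nu_i+t\bar\nu_i)\approx\sum_i\Big(a_i+\frac{|a_i|}t\Big)F_i .$$
Both sides have nonnegative weights with the same total. After normalization, the right side defines a prior $\Pi_0$ with $\theta=0$. The left side defines a prior $\Pi_1$ on admissible configurations, with fixed positive mass on targets. Since $KK_1\asymp\rho_k^{-1/s}$,
$$K\|\mathcal E(\Pi_1)-\mathcal E(\Pi_0)\|^2\le C(KK_1\epsilon^{4k}+Kv_n^L)\le Cc_0^{4k}+o(1).$$
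Lemma 2 gives $\rho^*(\mathcal P,c\lambda)\ge c\rho$. This completes the first lower bound.

*Step 4: the logarithmic bound.* Now take $K=\lceil\varepsilon^{-1/s}\rceil$ and $L=\lceil\log n\rceil$. Let the leading $2\times2$ block of $M$ be
$$c_0\varepsilon\,t\,\Omega\begin{pmatrix}c_0&\gamma\\c_0\gamma&\gamma^2\end{pmatrix}.$$
The rest of $M$ is a small fixed multiple of the identity, and $M_*$ corresponds to $t=0$. For $(t,\gamma)\in[-1,1]\times[1,2]$, the configuration is admissible and $\theta=0$. For $(t,\gamma)=(1/L,0)$, it is diagonal with $\theta=c_0^2\varepsilon\Omega/L$.

The component $\mathcal E_l$ equals $t^l$ times a polynomial of degree at most $2l$ in $\gamma$. Let $\mathsf P=\sum_{l\le L}t^l\mathsf P_l(\gamma)$, with $\deg\mathsf P_l\le2l$, be bounded by one on the rectangle. We use two classical inequalities (Natanson, 1964) for a polynomial of degree at most $d$ bounded by one on $[-1,1]$. Its $l$th coefficient is at most $d^l/l!$ in absolute value, and its absolute value at $\pm3$ is at most $6^d$.

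The first gives $|\mathsf P_l|\le L^l/l!$ on $[1,2]$. The second then gives $|\mathsf P_l(0)|\le36^lL^l/l!$. Hence $|\mathsf P(1/L,0)|\le e^{36}$.

By the Hahn–Banach and Carathéodory theorems, evaluation at $(1/L,0)$ is represented on these polynomials by a measure on the rectangle of total variation at most $e^{36}$. Subtract this measure from the point mass at $(1/L,0)$. Normalize the negative and positive parts to obtain $\Pi_0$ and $\Pi_1$. The second prior gives probability at least $c$ to $(1/L,0)$.

The two likelihood ratios agree through order $L$, and $nP_*g^2\le C$. Therefore
$$K\|\mathcal E(\Pi_1)-\mathcal E(\Pi_0)\|^2\le CK\sum_{l>L}C^l/l!\to0 .$$
Lemma 2 gives $\rho^*(\mathcal P)\ge c\varepsilon/\log n$. ∎
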